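# Fixing flow directions in potential-based networks with uncertain resistances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flow directions in a potential-based network can be fixed from the graph alone or from exactly known resistances. We study the case in between, where resistances are known up to a relative tolerance $\varepsilon$. Our main result concerns linear potential functions on arbitrary networks. One semidefinite program yields an interval that contains the flow on a given arc. There is an absolute constant $C$ such that, for every integer $L\ge1$ with $CL\varepsilon<1$, this interval either has radius at most $2^{-L}$ times an energy scale of the network or consists of flow values that occur at tolerance $CL\varepsilon$. The linear dependence on $L$ is optimal for intervals centered at the nominal flow. Consequently, the tolerance up to which a direction stays fixed can be approximated within a factor $O(\log m)$ in networks with $m$ arcs, provided that the ratios of the resistances and the ratio of the total supply to the nominal arc flow are polynomially bounded. Approximation within some constant factor is NP-hard, and for gas networks so is approximation within any polynomial factor. Finally, we determine the affine hull of the polytope of acyclic flows with sources and sinks, answering a question of Habeck and Pfetsch.

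**KEYWORDS**

acyclic flows, Grothendieck inequality, interval uncertainty, potential-based flows, semidefinite programming, variable fixing

## 1 | INTRODUCTION

Electricity, gas, and water move through networks according to differences of node potentials. Let $\mathcal D=(\mathcal V,\mathcal A)$ be a directed graph with $m$ arcs, resistances $\beta_a>0$, and continuous, strictly increasing potential functions $\psi_a$ with $\psi_a(0)=0$. Flow conservation for given supplies and demands, together with

$$\pi_u-\pi_v=\beta_a\,\psi_a(x_a)\qquad\forall\,a=(u,v)\in\mathcal A, \tag{1}$$

determines the flow $x$. Resistor networks and DC power networks are *linear*, that is, $\psi_a(x_a)=x_a$. For gas networks one takes $\psi_a(x_a)=x_a|x_a|$.

Habeck and Pfetsch [11] showed that modeling flow directions explicitly speeds up optimization over such networks, in part through fixed directions and tighter flow bounds. Among their polytopes of flow directions are two extremes. In $\mathcal P^{\rm PF}$ the resistances are known exactly, and in $\mathcal P^{\rm UPF}$ nothing is known about them. Actual networks lie in between, since resistances are known only up to a tolerance. This leads to the question of this article: *which flow bounds and directions are valid for all resistances within a given tolerance, and can they be found efficiently?*

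The difficulty is that perturbations interact. Changing one group of resistances creates flow on arcs that carried almost none. The resistances of these arcs then begin to matter, and so on. The flow on a given arc may therefore be governed by terms of high order, which a sensitivity analysis does not see.

Our main result, Theorem 7, controls all orders at once in linear networks. For an arc $e$ with nominal flow $x_e$, let $R_e(\varepsilon)$ be the range of its flow at relative tolerance $\varepsilon$, and let

$$E_e:=\Big(\frac1{\beta_e}\sum_{a\in\mathcal A}\beta_ax_a^2\Big)^{1/2}. \tag{2}$$

Given an integer $L\ge1$ with $CL\varepsilon<1$, we compute in polynomial time a number $u$ such that

$$R_e(\varepsilon)\ \subseteq\ [x_e-u,\,x_e+u]\ \subseteq\ R_e(CL\varepsilon).$$

The first inclusion always holds, and the second holds unless $u\le2^{-L}\varepsilon E_e$. The constant $C$ does not depend on the network. It follows that the tolerance up to which the direction of $e$ can be fixed is approximable within a factor $O(1+\log(E_e/|x_e|))$ whenever $x_e\ne0$. This factor is $O(\log m)$ if the ratios of the resistances and the ratio of the total supply to $|x_e|$ are polynomially bounded.

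We also show what limits this result. The factor $L$ is necessary for every interval centered at $x_e$. Unless P = NP, some constant factor is lost by every polynomial-time algorithm (Theorem 11), and for gas networks no polynomial factor can be achieved (Theorem 12). Both hardness results hold for a single source and sink, with some of the resistances known exactly. In contrast, all linear equations implied by the source and sink model of [11] can be found in polynomial time (Theorem 13).

Section 2 introduces the model. Section 3 develops the semidefinite relaxation and proves the main result. Section 4 contains the hardness results, and Section 5 treats the case without information on the resistances. Section 6 lists open questions.

### 1.1 | Literature review

For potential-based flows in general, see Groß et al. [9] and the overview by Pfetsch et al. [18]. Combinatorial models of flow directions are due to Becker and Hiller [3] and to Habeck and Pfetsch [11]. Duffin [7] characterized the two-terminal networks in which no direction depends on the resistances. Aßmann et al. [2] treat uncertain resistances in gas networks by polynomial optimization, and Thürauf [22] proves hardness for uncertain demands.

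The linear case belongs to interval analysis and robust control. Neumaier and Pownuk [17] compute enclosures for linear systems of the same form. Convex relaxations of diagonal uncertainty go back to Doyle [6], and our relaxation is of this type. Our contribution is the guarantee for it. For general matrices, the gap between the structured singular value and its convex upper bound is unbounded; see Treil [23]. The vanishing of $x_e$ can be written as the singularity of a perturbed matrix, and the estimates of Rump [20] for that problem give an approximation factor $O(m)$. We know of no better earlier guarantee for general networks. Our factor is exponentially smaller for polynomially bounded data, while the two are incomparable in general.

Measuring a relaxation by the factor by which the uncertainty has to be enlarged follows the matrix cube theorem of Ben-Tal and Nemirovski [4]. That theorem concerns linear matrix inequalities that are affine in the uncertain data. It covers the total energy but does not directly bound individual flows.

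Our rounding uses a known form of Grothendieck's inequality with an exponent below 1 (see Maurey [15]), which we prove by the usual truncation argument (see Alon and Naor [1]). The hardness proof for linear networks transfers the idea of Poljak and Rohn [19] and Coxson and DeMarco [5] from interval matrices to networks, using the doubling construction of Gremban [8].

## 2 | POTENTIAL-BASED FLOWS WITH UNCERTAIN RESISTANCES

Throughout, $\mathcal D$ is weakly connected and has no loops, parallel arcs, or antiparallel arcs. The vector $b\in\mathbb R^{\mathcal V}\setminus\{0\}$ has sum zero and prescribes the net outflow of each node. Nodes with $b_v>0$, $b_v<0$, and $b_v=0$ are *sources*, *sinks*, and *inner nodes*, respectively. We impose no bounds on flows or potentials. For positive resistances there is then exactly one $b$-flow that satisfies (1) for some $\pi$; see Maugis [14]. It is acyclic and depends continuously on the resistances.

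Fix nominal resistances $\beta$ with flow $x$, and weights $\omega\in[0,1]^{\mathcal A}$. A weight $\omega_a=0$ means that $\beta_a$ is known exactly. Let $x(\delta)$ be the flow for the resistances $\beta_a(1+\delta_a)$. For $\varepsilon\in[0,1)$ and $e\in\mathcal A$, the set

$$R_e(\varepsilon):=\{x_e(\delta)\ :\ |\delta_a|\le\varepsilon\omega_a\ \ \forall\,a\in\mathcal A\}$$

is a compact interval containing $x_e$. If $x_e\ne0$, the *critical tolerance* of $e$ is

$$\varepsilon_e^*:=\sup\{\varepsilon\in[0,1)\ :\ 0\notin R_e(\varepsilon)\}.$$

Below this tolerance, the direction variables of $e$ can be fixed to their nominal values. In algorithmic statements all data are rational.

**Example 1.** Consider the linear network with nodes $v_0,\dots,v_n,t$ in which one unit is sent from $v_0$ to $t$. For $i=1,\dots,n$, the arc $(v_{i-1},v_i)$ has resistance 1 and the arc $(v_{i-1},t)$ has resistance 2. The arc $e=(v_n,t)$ has resistance 1, and all weights are 1.

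The part of the network from $v_i$ onward has effective resistance 1 between $v_i$ and $t$. Each $v_{i-1}$ thus passes half of its inflow to $v_i$, so $x_e=2^{-n}$ and $E_e=1$. For arbitrary resistances it passes on a positive fraction, so $\varepsilon_e^*=1$.

Now raise every resistance 2 to $2(1+\varepsilon)$. The effective resistances are then at most $1+\varepsilon$, and each fraction is at least $(2+2\varepsilon)/(4+3\varepsilon)\ge\frac12(1+\varepsilon/7)$. Hence $2x_e\in R_e(7/n)$ for $n>7$. □

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Row $i$ of a matrix $Z$ is $Z_i$. Sets as subscripts denote subvectors and submatrices, and $\mathbf 1_i$ is a unit vector.

## 3 | A SEMIDEFINITE MODEL FOR LINEAR NETWORKS

In this section all potential functions are linear. We first express the perturbed flow by a fixed point equation and relax it. We then round the relaxation, one group of resistances at a time.

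### 3.1 | The relaxation

A *system* on a finite index set $I$ is a triple $(p,M,q)$ with $p,q\in\mathbb R^I$, $M\in\mathbb R^{I\times I}$, and $\|M\|<1$. For $h\in\mathbb R^I$ with $\|h\|_\infty\|M\|<1$, let $H:=\operatorname{diag}(h)$ and define

$$F(h):=q^\top z,\qquad\text{where $z$ is the unique solution of } z=H(p+Mz). \tag{3}$$

A network gives rise to a system as follows. Let $\Pi$ be the orthogonal projection onto the space $\{(\sqrt{\beta_a}\,y_a)_a : y\text{ is a circulation}\}$. Put $\xi^0_a:=\sqrt{\beta_a}\,x_a$, $\xi_a:=\sqrt{\beta_a}\,x_a(\delta)$, and $z_a:=\delta_a\xi_a$. Potential differences are orthogonal to circulations, so (1) gives $\Pi\xi^0=0$ and $\Pi(\xi+z)=0$. Since $x(\delta)-x$ is a circulation,

$$\xi-\xi^0=\Pi(\xi-\xi^0)=-\Pi z .$$

Let $\Omega:=\operatorname{diag}(\omega)$ and $\delta=\varepsilon\Omega h$. Then $x_e(\delta)-x_e=F(h)$ for the system

$$p=\varepsilon\Omega\xi^0,\qquad M=-\varepsilon\Omega\Pi,\qquad q=-\beta_e^{-1/2}\,\Pi\mathbf 1_e. \tag{4}$$

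It satisfies $\|M\|\le\varepsilon$ and $\|p\|\|q\|\le\varepsilon E_e$. These are the only properties of the network that we use.

We relax (3) by replacing numbers with vectors. For a matrix $Z$ with rows indexed by $I$ and any number of columns, let

$$r_i(Z):=|p_i|+\|(MZ)_i\|.$$

Call $Z$ *feasible* if $\|Z_i\|\le r_i(Z)$ for all $i$, and define

$$\gamma(p,M,q):=\max\Big\{\sum_{i\in I}|q_i|\,r_i(Z)\ :\ Z\text{ feasible}\Big\}.$$

A feasible $Z$ satisfies $\|Z\|_F\le\|r(Z)\|\le\|p\|/(1-\|M\|)$. Since only $ZZ^\top$ matters, the maximum is attained. If $\|h\|_\infty\le1$, the vector $z$ in (3) is feasible, so

$$|F(h)|\le\gamma(p,M,q). \tag{5}$$

If $\|M\|<1/2$, replacing $Z$ by $2Z$ shows that

$$\gamma(2p,2M,q)\ge2\,\gamma(p,M,q). \tag{6}$$

Nearly feasible matrices can be repaired at a small cost.

**Lemma 2.** *Let $(p,M,q)$ be a system with $\|M\|\le1/2$. If $Z$ and $\rho\in\mathbb R^I$ satisfy $\|Z_i\|\le\rho_i$ for all $i$, then*

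$$\gamma(p,M,q)\ \ge\ \sum_{i}|q_i|\rho_i-2\|q\|\,\|\rho-r(Z)\|.$$

*Proof.* Map a matrix $Y$ to the matrix whose row $i$ is the projection of $Z_i$ onto the ball of radius $r_i(Y)$ around 0. This map is continuous and sends the set $\{Y:\|Y_i\|\le\|Z_i\|\ \forall i\}$ into itself. By Brouwer's theorem it has a fixed point $Y$, which is feasible. Moreover, $\|Z_i-Y_i\|\le|\rho_i-r_i(Y)|$. Thus $d:=\|\rho-r(Y)\|$ satisfies

$$d\le\|\rho-r(Z)\|+\|M(Z-Y)\|_F\le\|\rho-r(Z)\|+d/2 .$$

The claim follows from $\sum_i|q_i|r_i(Y)\ge\sum_i|q_i|\rho_i-\|q\|d$. ∎

**Lemma 3.** *Consider the system (4) with $\varepsilon\le1/5$. Given a rational $\nu>0$, one can compute in polynomial time a rational $u$ with*

$$\gamma(p,M,q)\le u\le\gamma(2p,2M,q)+\nu .$$

*Proof.* For a symmetric matrix $X$, let $s_i(X):=2p_i^2+2(MXM^\top)_{ii}$. Consider the semidefinite program

$$\max\Big\{\sum_i|q_i|\sqrt{s_i(X)}\ :\ X\succeq0,\ \ X_{ii}\le s_i(X)\ \ \forall\,i\Big\}. \tag{7}$$

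For $X=ZZ^\top$ we have $r_i(Z)\le\sqrt{s_i(X)}\le2r_i(Z)$. Hence the value of (7) lies between $\gamma(p,M,q)$ and $\gamma(2p,2M,q)$.

Applying Lemma 2 to an optimal pair $Z$, $r(Z)$ of a nearby system shows that $\gamma$ is Lipschitz continuous on systems with $\|M\|\le1/2$, with a constant polynomial in $\|p\|$ and $\|q\|$. Up to an error of $\nu/4$ in both bounds, we may therefore round the data to rationals of polynomial size with all $p_i\ne0$.

The feasible set of (7) then lies in $\{X\succeq0:\operatorname{tr}X\le4\|p\|^2\}$ and contains every $X\succeq0$ with $\|X\|\le\min_ip_i^2$. The ellipsoid method [10] finds its value up to $\nu/4$ in polynomial time. Adding $\nu/2$ to the result gives $u$. ∎

### 3.2 | Rounding

We need the following form of Grothendieck's inequality. The exponent $1/2$ will let us find a large set of indices on which the rounded values have comparable relative size.

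**Lemma 4.** *There is a constant $c\in(0,1]$ with the following property. Let $N\in\mathbb R^{S\times T}$, $\theta\in\mathbb R^S_{\ge0}$, and $\rho\in\mathbb R^T_{\ge0}$, and let $Z$ satisfy $\|Z_l\|\le\rho_l$ for all $l\in T$. Then there is $y\in\mathbb R^T$ with $|y_l|\le\rho_l$ for all $l$ and*

$$\sum_{i\in S}\theta_i\,|(Ny)_i|^{1/2}\ \ge\ c\sum_{i\in S}\theta_i\,\|(NZ)_i\|^{1/2}.$$

*Proof.* Let $\Theta_1$ be the maximum of the left sum. Let $\Theta$ be the maximum of the right sum over vectors $Z_l$ of norm at most $\rho_l$ in any Hilbert space. We may assume that $Z$ attains it.

Let $g$ be a standard Gaussian vector and $\alpha:=\mathbb E|g_1|^{1/2}$. Choose a constant $t\ge1$ with $\mathbb E\max\{|g_1|-t,0\}^2\le(\alpha/2)^4$. Write $Zg=Y'+Y''$, where $Y'_l$ is the projection of $(Zg)_l$ onto $[-t\rho_l,t\rho_l]$. Then $Y''_l$ has $L^2$-norm at most $(\alpha/2)^2\rho_l$. Subadditivity of the square root and Jensen's inequality give

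$$\alpha\Theta=\mathbb E\sum_i\theta_i|(NZg)_i|^{1/2}\le\sqrt t\,\Theta_1+\sum_i\theta_i\big(\mathbb E(NY'')_i^2\big)^{1/4}\le\sqrt t\,\Theta_1+\frac\alpha2\,\Theta .$$

Thus $c=\alpha/(2\sqrt t)$ works. ∎

Next we describe the effect of fixing some entries of $h$. Let $S,T\subseteq I$ be disjoint. Fix $h\in\mathbb R^S$ with $\|h\|_\infty\|M\|\le1/2$, and fix the entries outside $S\cup T$ to 0. With $G:=(\mathrm{Id}-HM_{SS})^{-1}H$, the equations (3) for $S$ read $z_S=G(p_S+M_{ST}z_T)$. Substitution gives the *reduced system* on $T$,

$$p'=p_T+M_{TS}Gp_S,\qquad M'=M_{TT}+M_{TS}GM_{ST},\qquad q'^\top=q_T^\top+q_S^\top GM_{ST}.$$

We mark its quantities by a prime and extend vectors by zeros where needed. For $h'\in\mathbb R^T$ we have

$$F(h+h')=F(h)+F'(h'),\qquad F(h)=q_S^\top Gp_S. \tag{8}$$

The series $G=H+HM_{SS}H+\cdots$ shows that the rows and columns of $G$ outside the support of $h$ vanish and that

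$$\|G\|\le2\|h\|_\infty,\qquad\|G-H\|\le2\|h\|_\infty^2\|M\|. \tag{9}$$

In particular,

$$\|p'\|\le2\|p\|,\qquad\|M'\|\le2\|M\|,\qquad\|q'\|\le2\|q\|. \tag{10}$$

Since reduction is elimination of variables, several successive reductions amount to a single reduction of the original system.

The next lemma is the core of the argument. One group of entries either realizes the value of the relaxation, or it can be set so that the relaxation of the remaining system gains at least as much as is lost.

**Lemma 5.** *Let $\tau:=(c/4)^2$ and $C_0:=256/\tau$. Let $L\ge1$ be an integer and $K:=C_0L$. Suppose that a system satisfies*

$$\gamma:=\gamma(p,M,q)>0,\qquad\|p\|\|q\|\le2^L\gamma,\qquad C_0K\|M\|\le1 .$$

*Then there are disjoint sets $S\ne\emptyset$ and $T$ and a vector $h\in\mathbb R^S$ with $\|h\|_\infty\le K$ such that either*

1. *$F(h)\ge\gamma$, or*
2. *$F(h)\ge-3\gamma$ and $\gamma(p',M',q')\ge4\gamma$.*

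*Proof.* Let $\mu:=\|M\|$, let $Z$ be optimal, and put $r:=r(Z)$. Then $\|r\|\le2\|p\|$.

*Choice of $S$ and $T$.* Let $\lambda_0:=\gamma/(4\|q\|^2)$ and $\lambda_1:=4\|r\|^2/\gamma$. The indices with $r_i<\lambda_0|q_i|$ contribute at most $\gamma/4$ to $\gamma=\sum_i|q_i|r_i$, and so do those with $r_i\ge\lambda_1|q_i|$. Since $\lambda_1/\lambda_0\le4^{L+3}\le4^{4L}$, there is $\lambda>0$ such that

$$S:=\{i:\lambda|q_i|\le r_i<4\lambda|q_i|\}\qquad\text{satisfies}\qquad w:=\sum_{i\in S}|q_i|r_i\ge\frac\gamma{8L}.$$

Let $T:=\{i:r_i\ge4\lambda|q_i|\}$ and $P:=I\setminus T$, so that $S\subseteq P$. Then $\|r_P\|^2\le4\lambda\gamma$ and $\|q_{S\cup T}\|^2\le\gamma/\lambda$. The same estimates hold on $S$ with $w$ in place of $\gamma$. Hence

$$\|q_{S\cup T}\|\,\|r_P\|\le2\gamma,\qquad\|q_S\|\,\|r_S\|\le2w. \tag{11}$$

Put $\kappa:=C_0\gamma/(8w)$. Then $1\le\kappa\le K$ and $\kappa\mu\le1/C_0$. From now on we consider only vectors $h\in\mathbb R^S$ with $\|h\|_\infty\le\kappa$.

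*The direct effect of $S$.* By (8), (9), (11), and $|p_i|\le r_i$,

$$|F(h)-q_S^\top Hp_S|\le4\kappa^2\mu w\le\gamma .$$

Assume that no such $h$ satisfies the first alternative. Taking $h_i=\kappa\operatorname{sgn}(q_ip_i)$ shows that

$$\kappa\sum_{i\in S}|q_ip_i|\le2\gamma. \tag{12}$$

Consequently, $F(h)\ge-3\gamma$ for every $h$ under consideration.

*The effect of $T$ on $S$.* By (12), we have $\sum_{i\in S}|q_ip_i|\le2\gamma/\kappa\le w/4$. By (11),

$$\sum_{i\in S}|q_i|\,\|(M_{SP}Z_P)_i\|\le\mu\|q_S\|\|r_P\|\le2\mu\gamma\le2\gamma/\kappa\le w/4 .$$

For $i\in S$, the definition of $r_i$ gives

$$\big(r_i\,\|(M_{ST}Z_T)_i\|\big)^{1/2}\ \ge\ \min\{r_i,\|(M_{ST}Z_T)_i\|\}\ \ge\ r_i-|p_i|-\|(M_{SP}Z_P)_i\| .$$

Multiplying by $|q_i|$ and summing over $S$ yields a total of at least $w/2$. Apply Lemma 4 with $N=M_{ST}$, $\theta_i=|q_i|r_i^{1/2}$, and $\rho=r_T$. We obtain $y\in\mathbb R^T$ with $|y_l|\le r_l$ such that $a:=M_{ST}\,y$ satisfies

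$$\sum_{i\in S}|q_i|\,(r_i|a_i|)^{1/2}\ \ge\ cw/2=2\sqrt\tau\,w. \tag{13}$$

*Choice of $h$.* The indices with $|a_i|<\tau r_i$ contribute at most $\sqrt\tau\,w$ to (13). For $j\ge0$, let

$$S_j:=\{i\in S:4^j\tau r_i\le|a_i|<4^{j+1}\tau r_i\},\qquad A_j:=\sum_{i\in S_j}|q_ia_i| .$$

The set $S_j$ contributes at most $2^{-j}\tau^{-1/2}A_j$. Therefore $\sum_j2^{-j}A_j\ge\tau w$, and we can fix $j$ with $A_j\ge\tau w/2$. On $S_j$, the ratio $|a_i|/|q_i|$ varies by a factor of at most 16. Thus $\|q_{S_j}\|\|a_{S_j}\|\le4A_j$.

Let $h_i:=\kappa\operatorname{sgn}(q_ia_i)$ for $i\in S_j$ and $h_i:=0$ otherwise. By (9), the matrices $G^\pm$ belonging to $\pm h$ satisfy

$$|q_S^\top G^\pm a\mp\kappa A_j|\le8\kappa^2\mu A_j\le\kappa A_j/2 .$$

Hence the two values of $q'^\top y=q_T^\top y+q_S^\top G^\pm a$ differ by at least $\kappa A_j$. After replacing $h$ by $-h$ if necessary, we obtain

$$\sum_{l\in T}|q'_l|\,r_l\ \ge\ |q'^\top y|\ \ge\ \kappa A_j/2\ \ge\ \kappa\tau w/4=8\gamma. \tag{14}$$

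*Restoring feasibility.* We show that $Z_T$ is nearly feasible for the reduced system. First,

$$\|M_{ST}Z_T\|_F\le\|(MZ)_S\|_F+\|M_{SP}Z_P\|_F\le2\|r_P\|.$$

Since $(MZ)_T-M'Z_T=M_{TP}Z_P-M_{TS}GM_{ST}Z_T$, it follows that

$$\begin{aligned}\|r_T-r'(Z_T)\|&\le\|M_{TS}Gp_S\|+\|M_{TP}Z_P\|_F+\|M_{TS}GM_{ST}Z_T\|_F\\&\le(2\kappa\mu+\mu+4\kappa\mu)\,\|r_P\|\ \le\ \|r_P\|/2 .\end{aligned}$$

Moreover, $\|M'\|\le1/2$ and $\|q'\|\le2\|q_{S\cup T}\|$. Lemma 2 with $\rho=r_T$, together with (14) and (11), gives

$$\gamma(p',M',q')\ \ge\ 8\gamma-2\|q_{S\cup T}\|\|r_P\|\ \ge\ 4\gamma .$$

This is the second alternative. ∎

Repeating this step fixes disjoint groups of entries, so the perturbations do not add up.

**Proposition 6.** *Let $L\ge1$ be an integer and $K:=C_0(L+2)$. Suppose that a system satisfies $\gamma:=\gamma(p,M,q)>0$, $\|p\|\|q\|\le2^L\gamma$, and $2C_0K\|M\|\le1$. Then there is $h$ with $\|h\|_\infty\le K$ and $F(h)\ge\gamma$.*

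*Proof.* Apply Lemma 5 with $L+2$ in place of $L$, and continue with the reduced system as long as the second alternative occurs. Let $\gamma_0=\gamma,\gamma_1,\dots$ be the values of the systems obtained, so that $\gamma_{j+1}\ge4\gamma_j$.

Each of these systems is a single reduction of the original one, with fixed entries of absolute value at most $K$. By (10), it satisfies $\|M'\|\le2\|M\|$ and $\|p'\|\|q'\|\le2^{L+2}\gamma$. Thus Lemma 5 remains applicable.

The index set shrinks in every step, so the first alternative occurs at some step $n$. By (8), the vector $h$ of all fixed entries satisfies

$$F(h)\ge\gamma_n-3\sum_{j<n}\gamma_j\ge\gamma_0,$$

because $\gamma_{j+1}-3\gamma_j\ge\gamma_j$ for all $j<n$. ∎

### 3.3 | Flow bounds and flow directions

We can now prove the main result.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let a linear network, weights $\omega$, an arc $e$, a rational $\varepsilon>0$, and an integer $L\ge1$ with $CL\varepsilon<1$ be given. In time polynomial in the input size and $L$, one can compute $u\ge0$ such that*

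$$R_e(\varepsilon)\subseteq[x_e-u,\,x_e+u]$$

*and at least one of the following holds:*

$$u\le2^{-L}\varepsilon E_e\qquad\text{or}\qquad[x_e-u,\,x_e+u]\subseteq R_e(CL\varepsilon).$$

*Proof.* Let $C:=\lceil40C_0^2\rceil$ and consider the system (4). Compute $u$ by Lemma 3, with $\nu$ between $2^{-L-2}\varepsilon E_e$ and $2^{-L-1}\varepsilon E_e$. The first inclusion follows from (5).

Suppose that $u>2^{-L}\varepsilon E_e$. Then $\gamma(2p,2M,q)\ge u/2$, and (6) gives $\gamma(4p,4M,q)\ge u$. Furthermore, $\|4p\|\|q\|\le4\varepsilon E_e\le2^{L+2}u$. For $K:=C_0(L+4)\le5C_0L$, we have

$$2C_0K\|4M\|\le40C_0^2L\varepsilon\le1.$$

Proposition 6 therefore applies to $(4p,4M,q)$ with $L+2$ in place of $L$. The function (3) of this system is $h\mapsto F(4h)$. We obtain $h$ with $\|h\|_\infty\le K$ and $F(4h)\ge u$.

Thus a flow value of at least $x_e+u$ occurs at tolerance $4K\varepsilon\le CL\varepsilon$. Replacing $q$ by $-q$ leaves $\gamma$ unchanged and gives a flow value of at most $x_e-u$. The claim follows because $R_e(CL\varepsilon)$ is an interval. ∎

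**Corollary 8.** *For an arc $e$ of a linear network with $x_e\ne0$, one can compute in polynomial time a number $\hat\varepsilon$ with*

$$\hat\varepsilon\ \le\ \varepsilon_e^*\ \le\ 2CL\,\hat\varepsilon,\qquad L:=1+\lceil\log_2(E_e/|x_e|)\rceil .$$

*If $\max_a\beta_a/\beta_e$ and $\|b\|_1/|x_e|$ are bounded by a polynomial in $m$, the factor $2CL$ is $O(\log m)$.*

*Proof.* Apply Theorem 7 with $\varepsilon=2^{-j}/(CL)$ for $j=1,2,\dots$, and let $\hat\varepsilon$ be the first value for which $u<|x_e|$. Then $\hat\varepsilon\le\varepsilon_e^*$.

If $u\ge|x_e|$ for some $j$, the first alternative of the theorem fails, so $0\in R_e(2^{-j})$. By (3) and (4), all points of $R_e(2^{-j})$ are within $2^{1-j}E_e$ of $x_e$. Hence the search stops after at most $L+1$ steps. If it stops at $j>1$, then $\varepsilon_e^*\le2^{1-j}=2CL\hat\varepsilon$. For $j=1$ this inequality is trivial.

Finally, acyclicity gives $|x_a|\le\|b\|_1$ for all $a$. Thus $E_e^2\le m\|b\|_1^2\max_a\beta_a/\beta_e$, which proves the last claim. ∎

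*Remark 9.* The factor $CL$ in Theorem 7 cannot be replaced by $o(L)$, regardless of how $u$ is computed. Take $L=n$ and $\varepsilon=7/n$ in Example 1. Every valid radius satisfies $u\ge x_e>2^{-L}\varepsilon E_e$. The interval then contains 0, and this value occurs at no tolerance below $1=L\varepsilon/7$.

*Remark 10.* The same result holds for potential differences. Let $y$ be the nominal flow that sends one unit from $v$ to $v'$, and put $q_a:=\sqrt{\beta_a}\,y_a$. The perturbed value of $\pi_v-\pi_{v'}$ is $q^\top(\xi+z)$. This equals $q^\top\xi^0+q^\top z$, because $\Pi q=0$. The proof of Theorem 7 applies with this $q$ and with $\|\xi^0\|\|q\|$ in place of $E_e$.

## 4 | COMPUTATIONAL COMPLEXITY

### 4.1 | Linear networks

Some enlargement of the tolerance is unavoidable, even under the assumptions that give the factor $O(\log m)$.

**Theorem 11.** *There is a constant $c_1>1$ such that approximating $\varepsilon_e^*$ within the factor $c_1$ is NP-hard for linear networks. This holds for one source, one sink, and $\omega\in\{0,1\}^{\mathcal A}$, with all ratios of resistances and $\|b\|_1/|x_e|$ polynomially bounded.*

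*Proof.* It is NP-hard to approximate the size $k\ge1$ of a maximum cut in a graph $(V,E)$ within some constant factor; see Håstad [12]. Let $A\in\mathbb R^{E\times V}$ be the incidence matrix of an orientation of this graph. The minimum of $y^\top Ay'$ over $\|y\|_\infty,\|y'\|_\infty\le1$ is $-2k$.

Let $J:=\{0,*\}\cup V\cup E$ and $n:=|J|$, which we may assume to be large. Put $\eta:=n^{-4}$ and $\varepsilon_0:=n^{-14}$. Define a symmetric matrix $\Gamma\in\mathbb R^{J\times J}$ with unit diagonal by

$$\Gamma_{0v}=\Gamma_{*f}=\eta,\qquad\Gamma_{fv}=\eta A_{fv},\qquad\Gamma_{0*}=\eta^3\varepsilon_0^2\qquad(v\in V,\ f\in E).$$

All other entries are 0. The inverse $Y:=\Gamma^{-1}$ satisfies $\|Y-\mathrm{Id}\|\le2n^{-3}$.

The network has nodes $i^+$ and $i^-$ for $i\in J$. We specify conductances, that is, inverse resistances, all of which are positive:

- For $i\ne j$, the pairs $i^+j^+$ and $i^-j^-$ are joined with conductance $n^{-2}-Y_{ij}/2$.
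- For $i\ne j$, the pair $i^+j^-$ is joined with conductance $n^{-2}+Y_{ij}/2$.
- The arc $(i^+,i^-)$ has conductance $g_i:=Y_{ii}/2-(n-1)n^{-2}=1/2+O(1/n)$.

One unit is sent from $0^+$ to $0^-$, and $e:=(*^+,*^-)$. Exactly the arcs $(i^+,i^-)$ with $i\in V\cup E$ have weight 1.

Let $\delta_i$ be the perturbation of $(i^+,i^-)$, with $|\delta_i|\le\varepsilon_0$. Let $\Delta$ be the diagonal matrix with entries

$$\Delta_i=2g_i\big((1+\delta_i)^{-1}-1\big)=-(1+O(1/n))\,\delta_i .$$

For the potentials $\pi_{i^\pm}=\pm y_i$, the net outflow at $i^\pm$ is $\pm((Y+\Delta)y)_i$. By uniqueness, the flow is given by $y=(Y+\Delta)^{-1}\mathbf 1_0$, and $x_e(\delta)=2g_*y_*$.

Expand $(Y+\Delta)^{-1}=\Gamma-\Gamma\Delta\Gamma+\Gamma\Delta\Gamma\Delta\Gamma-\cdots$. The linear term of $y_*$ vanishes because $\Gamma_{*v}=\Gamma_{f0}=0$. Hence

$$y_*=\eta^3\Big(\varepsilon_0^2+\sum_{f\in E,\,v\in V}\Delta_fA_{fv}\Delta_v\Big)+O(\varepsilon_0^3).$$

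At tolerance $\vartheta\varepsilon_0$ with $\vartheta\in[0,1]$, the minimum of $y_*/(\eta^3\varepsilon_0^2)$ is therefore

$$1-2k\vartheta^2\,(1+O(1/n))+O(n^{-2}).$$

Thus $\varepsilon_e^*=(1+O(1/n))\,\varepsilon_0/\sqrt{2k}$, so approximating $\varepsilon_e^*$ approximates $k$. The ratios of resistances are $O(n^2)$, and $x_e=\Theta(n^{-40})$. ∎

### 4.2 | Gas networks

The factor in Corollary 8 is always polynomial in the input size. We now show that nothing comparable holds for gas networks unless P = NP. The reason is that they can approximate arbitrary quartic forms in the perturbations, and the sign of such a form does not depend on the scale.

**Theorem 12.** *Let $\psi_a(x_a)=x_a|x_a|$ for all arcs. There is a constant $c_2>0$ such that, for instances of encoding length $N$, it is NP-hard to distinguish $\varepsilon_e^*\le2^{-N^{c_2}}$ from $\varepsilon_e^*=1$. This holds for one source, one sink, and $\omega\in\{0,1\}^{\mathcal A}$.*

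*Proof.* We reduce from the question whether a graph with $n$ nodes and adjacency matrix $A$ has a stable set of size $k\ge3$. Let $\varepsilon:=2^{-n}$ and

$$Q(y):=(k-1)\sum_{i,j}(\mathrm{Id}+A)_{ij}\,y_i^2y_j^2-\Big(\sum_iy_i^2\Big)^2 .$$

If there is no such set, then $Q\ge0$ by the theorem of Motzkin and Straus [16]. Otherwise, $Q(y)\le-\varepsilon^4/16$ when $y$ is $\varepsilon/(2-\varepsilon)$ times the incidence vector of the set.

*Gates.* Let $s$ be the source and $t$ the sink. Shifting and positively scaling potentials does not change directions. We may thus assume $\pi_s=1$ and $\pi_t=-1$, so that all potentials lie in $[-1,1]$. The flow on $a=(u,v)$ is $\beta_a^{-1/2}\varphi(\pi_u-\pi_v)$, where $\varphi(d):=\operatorname{sgn}(d)\sqrt{|d|}$.

A *gate* is a new inner node joined to two or three earlier nodes. Its *value* is the potential that balances the flow on these arcs. As a function of the earlier potentials, it is monotone and commutes with shifts. Hence it is 1-Lipschitz in the maximum norm. We use three kinds of gates.

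- Each of $n$ *input gates* is joined to $s$ and $t$ with resistance 1. Their arcs to $s$ are the only arcs of weight 1. The value is 0 nominally, and it is $\varepsilon/(2-\varepsilon)$ if the uncertain resistance is $1-\varepsilon$.
- A gate joined to two nodes with resistances $1-\vartheta$ and $\vartheta$ forms their convex combination with weights $\vartheta$ and $1-\vartheta$. Repeating this gives all rational convex combinations.
- A gate joined with resistance 1 to $s$, to $t$, and to a node of potential $y\in[0,1]$ has the value $g$ that solves $\sqrt{1-g}+\sqrt{y-g}=\sqrt{1+g}$, namely

$$g(y)=\tfrac15\Big(y-2+2\sqrt{5-(2-y)^2}\Big).$$

Differentiation gives $\sigma:=-g^{(4)}(1/2)=84\,(11/4)^{-7/2}>1$.

*Approximating $Q$.* Write $Q=\sum_j\lambda_j\ell_j^4$, where each $\ell_j(y)$ is a convex combination of at most two inputs. This needs only polynomially many terms with rational coefficients of polynomial size, since the fourth powers of five distinct convex combinations of two variables span the binary quartic forms. For rational $\eta\in(0,1/8]$, let

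$$\Phi(y):=\frac{\eta^4\varepsilon^4}{32}-\sum_j\lambda_j\sum_{l=0}^4(-1)^l\binom4l\,g\big(\tfrac12+l\eta\,\ell_j(y)\big).$$

By Taylor's theorem, uniformly on $[-1,1]^n$,

$$\Phi(y)=\eta^4\Big(\frac{\varepsilon^4}{32}+\sigma Q(y)\Big)+O\Big(\eta^5\sum_j|\lambda_j|\Big).$$

Choose $\eta$ of polynomial encoding length such that the error is at most $\phi:=\eta^4\varepsilon^4/64$. Then $\Phi\ge\phi$ wherever $Q\ge0$, and $\Phi\le-\phi$ wherever $Q\le-\varepsilon^4/16$.

Each argument of $g$ lies in $[0,1]$ and is a convex combination of $\ell_j(y)$, $\pi_s$, and $\pi_t$. The constant term of $\Phi$ is a multiple of $\pi_s-\pi_t$. Thus $\Phi$ is a linear combination of $\pi_s$, $\pi_t$, and gate values whose coefficients sum to zero. Collect the positive and the negative terms in two gates $u$ and $v$. When all gates are evaluated in order, the values of $u$ and $v$ differ by $\Phi(y)/\Lambda$, where $\Lambda>0$ is the sum of the positive coefficients. Add the arc $e=(u,v)$.

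*Decoupling the gates.* Number the gates $1,\dots,d$ in order of creation. Let $\rho\ge1$ bound the ratios of the numbers $\beta_a^{-1/2}$ used so far, including the values for the resistances 1 and $1-\varepsilon$. For $\zeta\in(0,1)$, multiply the resistances created with gate $i$ by $\zeta^{-2i}$, and put $\beta_e:=\zeta^{-2(d+1)}$. This leaves the gate values unchanged.

At most $d$ later arcs meet gate $i$. On $[-2,2]$, the function $\varphi$ has absolute value at most $\sqrt2$ and slope at least $1/(2\sqrt2)$. By flow conservation, the actual potential of gate $i$ therefore differs by at most $4d\rho\zeta$ from its value at the actual earlier potentials. By the Lipschitz property, the accumulated error at each gate is at most $4d^2\rho\zeta$. Choose $\zeta$ of polynomial encoding length with $8d^2\rho\zeta<\phi/\Lambda$.

Since $Q(0)=0$, the nominal flow satisfies $x_e>0$. If a stable set of size $k$ exists, setting the corresponding uncertain resistances to $1-\varepsilon$ reverses $e$. Hence $\varepsilon_e^*\le2^{-n}$.

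If no such set exists, take arbitrary positive resistances on the uncertain arcs. Let $y\in[-1,1]^n$ be the actual potentials of the input gates. The error estimate still applies to all other gates, and $\Phi(y)\ge\phi$. Thus $\pi_u>\pi_v$, and $\varepsilon_e^*=1$. As $N$ is polynomial in $n$, the theorem follows. ∎

## 5 | FIXING DIRECTIONS WITHOUT INFORMATION ON THE RESISTANCES

In view of Theorem 12, it is of interest how much can be deduced from the graph and the positions of the sources and sinks alone. Such deductions are valid for all potential functions.

Let $\mathcal G$ be the undirected graph underlying $\mathcal D$, and let $\overleftrightarrow{\mathcal A}$ contain both orientations of each edge. Call $W\subseteq\overleftrightarrow{\mathcal A}$ *admissible* if it satisfies the following conditions:

- it contains no directed cycle, including cycles of length 2;
- every source has an outgoing arc, and every sink has an incoming arc;
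- an inner node has an incoming arc if and only if it has an outgoing arc.

The polytope $\mathcal P^{\rm AS\pm}$ of [11] is the convex hull of the incidence vectors $z$ of admissible sets.

A *source–sink path* is a simple directed path from a source to a sink. In an admissible set, every arc lies on such a path, every source starts one, and every sink ends one [11, Proposition 14]. Hence the following equations are valid:

- (E1) $z_a=0$ if $a$ lies on no source–sink path in $\overleftrightarrow{\mathcal A}$.
- (E2) $z_a=1$ if $a$ orients a bridge whose tail side contains a source but no sink, or whose head side contains a sink but no source.
- (E3) $z_a=z_{a'}$ if a connected set of inner nodes is joined to the rest of $\mathcal G$ by exactly two edges, $a$ enters the set along one of them, and $a'$ leaves it along the other.

These are the equations of [11, Lemma 19], where we allow the two edges in (E3) to be bridges. Whether they describe the affine hull is asked in [11, Remark 20].

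We use the theorem of Lempel et al. [13] on *$st$-numberings*. For every edge $st$ of a 2-connected graph, the nodes can be ordered with $s$ first and $t$ last such that every other node has an earlier and a later neighbor.

**Theorem 13.** *Equations (E1)–(E3) describe the affine hull of $\mathcal P^{\rm AS\pm}$. The affine hull, and hence the dimension, can be computed in polynomial time.*

*Proof.* Let $k^\top z$ be constant on $\mathcal P^{\rm AS\pm}$. Call arcs equivalent if they are linked by a chain of equations (E3). After subtracting a combination of (E1)–(E3), we may assume that $k$ is nonzero on at most one arc of each class and vanishes on the arcs in (E1) and (E2). We have to show that $k=0$.

Form $\hat{\mathcal G}$ from $\mathcal G$ by adding nodes $s$ and $t$, the edge $st$, and *terminal edges* that join $s$ to all sources and $t$ to all sinks. For an arc $a$, let $B_a$ be the block containing $st$ after the edge of $a$ is deleted from $\hat{\mathcal G}$. Suppose that $k\ne0$. Among the arcs with $k_a\ne0$, choose $a$ such that $B:=B_a$ has the most edges.

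Since $a$ occurs in neither (E1) nor (E2), deleting its edge from $\mathcal G$ leaves every source connected to a sink and every sink connected to a source. Hence $B$ contains all terminal edges.

An *ear* is a path in $\hat{\mathcal G}$ with distinct ends in $B$ that has no edge and no interior node in $B$. Since $B$ is a block, every ear uses the edge of $a$. Take a source–sink path through $a$ and extend it to an $s$–$t$ path. It consists of an $s$–$u$ path in $B$, a single directed ear $P$ from $u$ to $v$, and a $v$–$t$ path in $B$.

Extend the two paths in $B$ to a partition of the nodes of $B$ into connected sets $X\ni s,u$ and $Y\ni v,t$. Contracting either set leaves a 2-connected graph. Take an $st$-numbering of each contraction, and list $X$ and then $Y$ in the resulting orders. This is an $st$-numbering of $B$ with $u$ before $v$.

Orient $B$ along this numbering and delete $s$ and $t$. The result is an admissible set $W$, and $W\cup P$ is admissible as well. Therefore $\sum_{a'\in P}k_{a'}=0$, so $P$ contains a second arc $a'$ with $k_{a'}\ne0$.

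We have $B\subseteq B_{a'}$, and thus $B=B_{a'}$ by the choice of $a$. Hence every ear uses the edges of both $a$ and $a'$. Delete these two edges from $\hat{\mathcal G}$, and let $U$ be the component containing the part of $P$ between them. A shortest path in $U$ from this part to $B$ or to the rest of $P$ would yield an ear that avoids one of the two edges. So no such path exists. Consequently, $U$ consists of inner nodes and is joined to the rest of $\mathcal G$ by exactly these two edges. Then $a$ and $a'$ are equivalent by (E3), a contradiction.

The equations (E2) and (E3) are found by deleting one or two edges. An arc $(u,v)$ occurs in (E1) if and only if $\hat{\mathcal G}$ has no node-disjoint $s$–$u$ and $v$–$t$ paths. This is the undirected two paths problem, which is solvable in polynomial time; see Shiloach [21]. ∎

*Remark 14.* The NP-completeness result [11, Proposition 21] concerns paths in arbitrary digraphs. It does not apply to (E1), where both orientations of every edge are available.

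## 6 | CONCLUSIONS AND OPEN QUESTIONS

We have studied how much knowledge of the resistances can be turned into fixed flow directions. Without any such knowledge, all equations of the source and sink model can be found efficiently. With interval knowledge, linear networks admit flow bounds that are attained at a logarithmically larger tolerance, up to a small additive error. For gas networks, the critical tolerance admits no polynomial approximation factor unless P = NP.

Several questions remain open. For polynomially bounded data, there is a gap between the constant in Theorem 11 and the factor $O(\log m)$ in Corollary 8. Remark 9 suggests that closing it requires bounds that treat the two flow directions differently. Our hardness proofs do not cover planar networks or equal tolerances on all arcs.

Finally, the constant $C$ is large and has not been optimized. The bounds from (7) are valid regardless of $C$, and their strength on real networks remains to be tested.
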